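# MESH REFINEMENT KILLS EVERY NEURON: FAILURE OF GRADIENT DESCENT ON OPERATOR NETWORKS WITH VARIATIONAL LOSS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Operator networks with a variational loss learn the solution map of an elliptic PDE by minimizing the residual of a Galerkin system $A\alpha=g$ with $N$ unknowns. Existing theory treats the condition number $\kappa(A)$ as a factor in the convergence rate. We prove that conditioning also decides whether training succeeds. Consider gradient descent on all layers of a shallow ReLU network of width $m\le N^{1/5}$ with He initialization. For Poisson's equation with a standard family of forcing terms, every neuron dies with probability $1-O(mN^{-1/4})$, and the network converges to a constant operator. With a random output bias, the failure extends to general elliptic operators and arbitrary square-integrable forcing. In that setting we find the exact law of the failure: at fixed width, a neuron survives until time $\tau$ with probability $\tau^{-\vartheta+o(1)}$, where $\vartheta$ is a persistence exponent of the heat equation started from white noise. On a two-sample problem where the raw loss fails, we prove that preconditioning restores convergence to zero loss. Finally, homogeneous networks of any depth without an output bias make almost no progress on smooth data for $\Omega(N\kappa(A)^4)$ steps.

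## 1 INTRODUCTION

Physics-informed methods (Raissi et al., 2019) train a neural network on the residual of a partial differential equation (PDE), so they need no precomputed solutions. Operator networks with a variational loss, such as FEONet (Lee et al., 2023) and ULGNET (Choi et al., 2023), apply this idea to families of PDEs. The network outputs the coefficients of the solution in a fixed basis, and the loss is the residual of the Galerkin system.

Residual losses are known to be hard to optimize (Krishnapriyan et al., 2021), and the usual explanation is ill-conditioning (De Ryck et al., 2023; Rathore et al., 2024). For the variational loss, Anonymous (n.d.) used Restricted Strong Convexity (RSC) to obtain a decrease per step proportional to $\kappa(A)^{-2}$, under hypotheses that must hold along the whole trajectory. In these analyses conditioning controls the speed of training. A basic question remains. If the network is kept and the mesh is refined, does gradient descent (GD) only slow down?

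We show that it can fail completely. After a short transient, all hidden neurons are barely active. The output bias then removes the mean residual, starting with high frequencies. Each frequency band pushes a neuron with a nearly independent random sign, and one push in the wrong direction kills it permanently. An ill-conditioned matrix has about $\log\kappa(A)$ such bands, so survival is polynomially unlikely. Our contributions are the following:

- We prove that GD on all layers kills every neuron with high probability, for every step size up to the order of the stability limit (Theorems 3.4 and 3.5). No hypothesis is made on the trajectory. The width may grow polynomially with $N$ and may far exceed the number of samples.

- We determine the exact exponent of the survival probability of a neuron (Theorem 3.6). For planar problems it is the persistence exponent of the five-dimensional heat equation.

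- We show that conditioning is the cause. On a two-sample problem, preconditioning gives zero loss with the same network, initialization and step size for which the raw loss fails (Theorem 4.1).

- We prove a lower bound of order $N\kappa(A)^4$ steps for homogeneous networks of any depth without an output bias. This includes leaky ReLU networks, whose neurons cannot die (Theorem 5.1).

## 2 PRELIMINARY

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, $\ell=\log N$ and $\langle\tau\rangle=1+\tau$. A bar denotes an average over the samples. All statements concern sufficiently large $N$. An event has *overwhelming probability* if it fails with probability $O(N^{-k})$ for every $k$.

### 2.1 NEURAL NETWORKS

Let $\omega_1,\dots,\omega_M\in\mathbb R^p$ be the training inputs. Put $x_i=(\omega_i,1)$ and $R=\max_i|x_i|$. Except in Section 5, the network is

$$\widehat\alpha(\omega)=b+\sum_{j=1}^m v_j\,\phi\big(w_j\cdot(\omega,1)\big),\qquad \phi(z)=\max(z,0),$$

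with $b,v_j\in\mathbb R^N$ and $w_j\in\mathbb R^{p+1}$. We write $\phi_{ji}=\phi(w_j\cdot x_i)$ and use the usual convention $\phi'(0)=0$. Neuron $j$ is *dead* if $\phi_{ji}=0$ for all $i$, and *alive* otherwise. A dead neuron receives no gradient, so it stays dead.

*He initialization* (He et al., 2015) means $b=0$, $v_j\sim\mathcal N(0,\frac2mI)$ and $w_j=(\tilde w_j,0)$ with $\tilde w_j\sim\mathcal N(0,\frac2pI)$, all independent.

### 2.2 OPERATOR NETWORK WITH THE VARIATIONAL LOSS

A Galerkin discretization with $N$ basis functions gives an invertible stiffness matrix $A$ and load vectors $g_1,\dots,g_M$. All parameters are trained by GD with step size $\eta$ on

$$\mathcal L^M=\frac1{2M}\sum_{i=1}^M|A\widehat\alpha(\omega_i)-g_i|^2 .$$

Scaling $A$ and the $g_i$ by a common factor only rescales $\eta$, so we normalize $\|A\|=1$. Put

$$H=A^\top A,\qquad u_i=A^{-1}g_i,\qquad \tilde u_i=u_i-\bar u .$$

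We call $\tau=\eta t$ the *time* at step $t$.

### 2.3 PERSISTENCE EXPONENTS

For $\gamma>0$, let $Z^\gamma$ be the centered stationary Gaussian process with covariance $\operatorname{sech}((u-u')/2)^{2\gamma}$. Its persistence exponent is

$$\vartheta(\gamma)=-\lim_{U\to\infty}\frac1U\log\mathbb P\Big(\sup_{[0,U]}Z^\gamma<0\Big).$$

By Dembo & Mukherjee (2015, Lemma 1.1 and Remark 1.2), where $\vartheta(\gamma)$ is written $b_{2\gamma-1}$, the limit exists in $(0,\infty)$, and

$$\vartheta(\gamma)/\gamma\ \text{ is nonincreasing},\qquad \vartheta(1/2)>1/(4\sqrt3).\tag{1}$$

When $4\gamma$ is an integer, the solution of the heat equation in $\mathbb R^{4\gamma}$ with white-noise initial data keeps its sign at a given point during $[1,T]$ with probability $T^{-\vartheta(\gamma)+o(1)}$.

## 3 EXTINCTION OF NEURONS

We first prove a general criterion for extinction. We then verify it for elliptic problems and compare it with existing convergence theories.

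### 3.1 EXTINCTION IN THE OPERATOR NETWORK WITH THE VARIATIONAL LOSS

**Assumption 1** (Inputs and matrix). *The inputs do not depend on $N$, and $x_1,\dots,x_M$ span $\mathbb R^{p+1}$. Moreover, $\operatorname{tr}H\ge c_0N$ for a constant $c_0>0$.*

**Assumption 2** (Initialization and step size). *We have $m\le N^{1/5}$ and $N^{-1/5}\le\sigma^2\le2$. The vectors $v_j(0)\sim\mathcal N(0,\sigma^2I)$ are independent. The other initial parameters are deterministic, and*

$$|w_j(0)|\le\ell,\qquad \operatorname{dist}(w_j(0),\mathcal C)\ge N^{-1/4},\qquad \mathcal C:=\operatorname{cone}\{x_1,\dots,x_M\}.\tag{2}$$

*With $Q:=\sigma^2\operatorname{tr}H$, the step size satisfies $0<\eta\le1/(4R^2Q)$.*

Independent random hidden weights and biases are covered by conditioning on them. Every $y\in\mathcal C$ satisfies $|y|\le Ry_{p+1}$, so $\operatorname{dist}((\tilde w,0),\mathcal C)\ge|\tilde w|/(1+R)$. He initialization therefore satisfies (2) with probability $1-O(mN^{-1/4})$.

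The step size bound has the order of the stability limit. Indeed, the initial curvature of the loss in the weights of a living neuron is at least about $Q/M$.

**Definition 3.1.** *Let $e=b(0)-\bar u$ and $\Gamma(\tau)=(I-\eta H)^{\tau/\eta}$. Define*

$$S(\tau)=|H\Gamma(\tau)e|,\qquad Y=\max_i|H\tilde u_i|,\qquad X_j(\tau)=v_j(0)^\top H\Gamma(\tau)e .$$

Here $\Gamma(\tau)e$ is the error that the output bias would have if it were trained alone. The Gaussian process $X_j$ is the force that this error exerts on neuron $j$. The number $Y$ measures the signal that distinguishes the samples.

**Assumption 3** (Power law). *There are a fixed $\gamma\in(0,2)$ and numbers $S_0>0$ and $1\le\tau_0\le\tau_1\le N^C$, with $\tau_1/\tau_0\ge N^c$, such that*

$$S(\tau)\asymp G(\tau):=S_0\langle\tau\rangle^{-\gamma}\quad\text{and}\quad \langle\tau\rangle G(\tau)\le C\sqrt Q\quad\text{on }[0,\tau_1],$$

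$$Y\le CG(\tau_1),\qquad \sigma S_0\tau_0^{2-\gamma}\ge1 .$$

*We call the power law* regular *if there is $S_1=S_1(N)$ such that, for each fixed $\varepsilon>0$, we have $S(\tau)=(1+o(1))S_1\tau^{-\gamma}$ uniformly on $[N^\varepsilon\tau_0,N^{-\varepsilon}\tau_1]$.*

This assumption does not involve the training trajectory. Constants below may depend on the inputs and on the constants in the assumptions, but not on $N,m,\sigma,\eta$.

The first lemma shows that the activations collapse while the output weights hardly move. The second shows that a positive force is fatal.

**Lemma 3.2.** *Under Assumptions 1, 2 and 3, let $t_\circ=\lceil8M\ell/(\eta Q)\rceil$. With overwhelming probability, for all $i,j$ and $t_\circ\le t\le\tau_1/\eta$,*

$$\phi_{ji}(t)\le\frac{C\ell^3}{Q}\big(\sigma G(\eta t)+\langle\eta t\rangle^{-2}\big),\qquad |v_j(t)-v_j(0)|\le C\ell^3\sigma .$$

**Lemma 3.3.** *Under Assumptions 1, 2 and 3, fix $\varepsilon>0$. With overwhelming probability, the following holds for every $j$. If $X_j(\tau)\ge\sigma S(\tau)/\ell$ for some $\tau\in[N^\varepsilon\tau_0,N^{-\varepsilon}\tau_1]$, then neuron $j$ is dead from time $2\tau$ on.*

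*Proof.* Both lemmas are proved in Appendix B.2. $\square$

**Theorem 3.4** (Extinction). *Under Assumptions 1, 2 and 3, there is a constant $\vartheta_0>0$ such that each neuron is alive at step $\lfloor\tau_1/\eta\rfloor$ with probability at most $(\tau_1/\tau_0)^{-\vartheta_0}$. If the power law is regular, one can take $\vartheta_0=\vartheta(\gamma)-o(1)$.*

*Consequently, with probability at least $1-m(\tau_1/\tau_0)^{-\vartheta_0}$, all neurons die and*

$$\lim_{t\to\infty}\widehat\alpha_t(\omega)=\bar u\qquad\text{for every }\omega\in\operatorname{conv}\{\omega_1,\dots,\omega_M\}.\tag{3}$$

*Proof.* See Appendix B.3. $\square$

### 3.2 THE IMPACT OF THE CONDITION NUMBER ON TRAINABILITY

Our model problem is

$$-u''(x)=1+\sum_{k=1}^p\omega^{(k)}\sin(k\pi x),\qquad u(0)=u(1)=0,\tag{4}$$

discretized with hat functions on a uniform mesh with $N$ interior nodes.

For general problems in dimension $d\in\{1,2,3\}$, let $a_1\le\dots\le a_N$ be the singular values of $A$. We use the conditions

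$$a_k\asymp(k/N)^{2/d},\qquad |g_i|\le C\sqrt N/\kappa(A).\tag{5}$$

These are the usual scalings for nodal finite elements on quasi-uniform meshes, with a symmetric coercive second-order operator and forcing terms bounded in $L^2$. We say that *Weyl's law* holds if $a_k=(c+o(1))(k/N)^{2/d}$ whenever $k\to\infty$ and $k/N\to0$. An example is the standard discrete Laplacian on a cube.

**Theorem 3.5** (Elliptic problems). *Let the inputs be as in Assumption 1.*

*(a) Consider problem (4) with He initialization, $m\le N^{1/5}$ and $0<\eta\le1/(4R^2Q)$. With probability at least $1-CmN^{-1/4}$, all neurons die and (3) holds.*

*(b) Assume (5) and Assumption 2, with an independent output bias $b(0)\sim\mathcal N(0,\sigma^2I)$. Put $\gamma=1+d/8$. There is a constant $\vartheta_0>0$ such that all neurons die and (3) holds with probability at least*

$$1-Cm\,\big(\sigma\kappa(A)\big)^{-\vartheta_0/\gamma}.$$

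*Under Weyl's law one can take $\vartheta_0=\vartheta(\gamma)-o(1)$.*

*Proof.* See Appendix B.4. $\square$

In (a), the discrete solution is an affine function of $\omega$. Hence $p$ neurons represent it exactly on the convex hull of the inputs. GD nevertheless returns the same output for all these inputs, even with $N^{1/5}$ neurons.

The next theorem shows that the persistence exponent is the true rate at which neurons die.

**Theorem 3.6** (Survival law). *In the setting of Theorem 3.5(b), assume Weyl's law, and fix $m$ and $\varepsilon>0$. If neuron $j$ is initially alive, then uniformly for $N^\varepsilon\le\tau\le N^{-\varepsilon}(\sigma\kappa(A))^{1/\gamma}$,*

$$\mathbb P\big(\text{neuron } j\text{ is alive at step }\lfloor\tau/\eta\rfloor\big)=\tau^{-\vartheta(1+d/8)+o(1)} .$$

*Proof.* See Appendix B.4. $\square$

The exponent depends only on the spatial dimension. It is independent of the forcing terms, the inputs and the step size.

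### 3.3 RELATION TO RSC AND NTK

Neural Tangent Kernel (NTK) arguments fix the loss and then take the width or the output scale to be large (Jacot et al., 2018; Chizat et al., 2019). Theorem 3.5 shows that the order of these limits matters. With He initialization and the step sizes above, any convergence guarantee that covers (4) must require a width that grows polynomially under mesh refinement.

The RSC analysis of Anonymous (n.d.) relies on a lower bound for

$$q_t=\frac{\sum_i|\nabla_\theta\widehat\alpha(\omega_i)\nabla_\theta\mathcal L^M|^2}{M|\nabla_\theta\mathcal L^M|^2},$$

where $\theta$ collects all parameters. That analysis is conditional and assumes smooth activations, so our results do not contradict it. However, $q_t$ cannot detect the failure found here. After extinction only the output bias has a nonzero Jacobian. Thus $q_t=1$ whenever it is defined, while the network converges to a constant.

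## 4 PRECONDITIONING RESTORES TRAINING

Mesh refinement increases both $N$ and $\kappa(A)$. To separate their effects, we keep $N$ large and precondition by $A^{-1}$. This replaces $(A,g_i)$ with $(I,u_i)$.

**Theorem 4.1.** *Let $p=1$, $M=2$ and $\omega_\pm=\pm1$. Suppose that $|u_\pm|\le C\sqrt N$ and $|u_+-u_-|\ge c\sqrt N$. Fix $m$, use He initialization, and let $\eta=o(1/N)$. Then GD on the preconditioned loss satisfies*

$$\liminf_{N\to\infty}\ \mathbb P\Big(\lim_{t\to\infty}\mathcal L^M_t=0\Big)\ge1-(7/8)^m .$$

*Proof.* See Appendix B.5. $\square$

The two equations $-u''=1\pm\sin\pi x$ satisfy the hypotheses of both Theorem 3.5(a) and Theorem 4.1. With the raw loss, the probability of fitting them tends to zero at every fixed width. With the preconditioned loss, the limiting probability of failure is exponentially small in the width. Diagonal preconditioning does not help here, because the diagonal of $A$ is constant.

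## 5 A PLATEAU FOR DEEP NETWORKS

One may try to avoid extinction by removing the output bias or by using a leaky activation. Consider

$$\widehat\alpha(\omega)=V\phi\big(W^{(L)}\cdots\phi(W^{(1)}(\omega,1))\cdots\big),$$

where $\phi$ is the ReLU, a leaky ReLU or the identity. All layers are trained by GD.

**Theorem 5.1.** *Let Assumption 1 hold. Fix the depth, the hidden widths and $\sigma,\varrho,\varepsilon>0$. Let the initial hidden weights be deterministic with total Euclidean norm at most $\varrho$, and let $V(0)$ have independent $\mathcal N(0,\sigma^2)$ entries. Put $Y_0=\max_i|A^\top g_i|$. There are $c,C>0$, independent of $N$, such that for $\eta\le c/N$, with probability at least $1-\varepsilon$,*

$$|\widehat\alpha_t(\omega_i)-u_i|^2\ge(1-C/N)\,|u_i|^2\qquad\text{for all } i\text{ and all } t\le \frac{cN}{\eta Y_0^2}.$$

*Proof.* See Appendix B.6. $\square$

For smooth data, such as (4) without its constant term, we have $Y_0\le C\sqrt N/\kappa(A)^2$. The relative error then stays above $1-O(1/N)$ for $\Omega(N\kappa(A)^4)$ steps. In comparison, GD on the last layer alone converges to its least-squares solution on a scale of $\kappa(A)^2$ steps.

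## 6 CONCLUSION AND LIMITATIONS

We showed that ill-conditioning of the variational loss can change the limit of training. For standard shallow ReLU networks, mesh refinement leads to the death of all neurons, at a rate given by a Gaussian persistence exponent. Preconditioning can therefore be needed for convergence as well as for speed.

The results are asymptotic in $N$ for fixed inputs, and we have not estimated the mesh size at which they become visible. They concern full-batch GD in exact arithmetic, with output weights whose variance is not scaled down by the output dimension. They do not cover Adam. With a zero output bias, Assumption 3 requires the mean forcing to be rougher than its fluctuations. The matching lower bound on survival is proved for fixed width, and the success of preconditioning is proved for two samples.

## REFERENCES

- Anonymous. Understanding optimization of operator networks with variational loss for solving PDEs. Manuscript, n.d.
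- M. Bachmayr, W. Dahmen, C. Duan, M. Oster. Preconditioning and numerical stability in neural network training for parametric PDEs. arXiv:2601.23185, 2026.
- A. Banerjee, P. Cisneros-Velarde, L. Zhu, M. Belkin. Restricted strong convexity of deep learning models with smooth activations. arXiv preprint, 2022.
- H. D. Block, S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26, 1970.
- E. Boursier, N. Flammarion. Early alignment in two-layer networks training is a two-edged sword. arXiv:2401.10791, 2024.
- L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.
- J. Choi, N. Kim, Y. Hong. Unsupervised Legendre–Galerkin neural network for solving partial differential equations. *IEEE Access*, 2023.
- T. De Ryck, F. Bonnet, S. Mishra, E. de Bézenac. An operator preconditioning perspective on training in physics-informed machine learning. arXiv:2310.05801, 2023.
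- A. Dembo, S. Mukherjee. No zero-crossings for random polynomials and the heat equation. *Ann. Probab.* 43, 85–118, 2015.
- B. Derrida, V. Hakim, R. Zeitak. Persistent spins in the linear diffusion approximation of phase ordering and zeros of stationary Gaussian processes. *Phys. Rev. Lett.* 77, 1996.
- S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.
- K. He, X. Zhang, S. Ren, J. Sun. Delving deep into rectifiers. *ICCV*, 2015.
- D. Holzmüller, I. Steinwart. Training two-layer ReLU networks with gradient descent is inconsistent. *JMLR* 23, 2022.
- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel. *NeurIPS*, 2018.
- A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby, M. Mahoney. Characterizing possible failure modes in physics-informed neural networks. *NeurIPS*, 2021.
- J. Y. Lee, S. Ko, Y. Hong. Finite element operator network for solving parametric PDEs. arXiv preprint, 2023.
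- L. Lu, Y. Shin, Y. Su, G. Karniadakis. Dying ReLU and initialization. *Commun. Comput. Phys.* 28, 2020.
- S. Majumdar, C. Sire, A. Bray, S. Cornell. Nontrivial exponent for simple diffusion. *Phys. Rev. Lett.* 77, 1996.
- M. Raissi, P. Perdikaris, G. Karniadakis. Physics-informed neural networks. *J. Comput. Phys.* 378, 2019.
- P. Rathore, W. Lei, Z. Frangella, L. Lu, M. Udell. Challenges in training PINNs: a loss landscape perspective. *ICML*, 2024.

## A RELATED WORKS

**Conditioning of residual losses.** De Ryck et al. (2023) relate the speed of linearized training to the conditioning of a differential operator. Rathore et al. (2024) study the Hessian of physics-informed losses, and Bachmayr et al. (2026) study preconditioning for parametric PDEs. The closest work, and the source of our question, is Anonymous (n.d.), which builds on Banerjee et al. (2022). We know of no earlier proof that conditioning alone changes randomly initialized GD from convergent to nonconvergent with high probability.

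**Failure of ReLU training.** Lu et al. (2020) show that deep and narrow networks can be dead at initialization. Holzmüller & Steinwart (2022) prove failure under He initialization for certain one-dimensional data, because the kinks move too little. Boursier & Flammarion (2024) prove failure from small initialization, caused by early alignment. In our setting, neurons that start alive die during training, the target can be affine, and the cause is the spectrum of the loss.

**Borrowed tools.** Persistence exponents for diffusion were introduced by Majumdar et al. (1996) and Derrida et al. (1996). We use the continuity theorem of Dembo & Mukherjee (2015). Lemma B.1 is in the spirit of the perceptron cycling theorem (Block & Levin, 1970). Appendices B.5 and B.6 use the homogeneity identities behind the balancing of layers (Du et al., 2018), and Appendix B.5 uses a standard Polyak–Łojasiewicz argument.

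## B PROOFS

### B.1 DYNAMICS OF A SINGLE NEURON

The first lemma says that a barely active neuron cannot travel far, however long it is trained.

**Lemma B.1** (Trapping). *For each finite set $\mathcal X\subset\mathbb R^{p+1}$ there is $C_{\mathcal X}$ with the following property. Suppose that $a>0$ and that, for $0\le t<T$,*

$$x\cdot w_t\le a\ \ (x\in\mathcal X),\qquad |w_{t+1}-w_t|\le a,\qquad w_{t+1}-w_t\in\operatorname{span}\{x\in\mathcal X:x\cdot w_t>0\}.$$

*Then $|w_T-w_0|\le C_{\mathcal X}a$.*

*Proof.* Take $a=1$ and induct on the size of $\mathcal X$. The empty set is trivial. Let $C'$ work for all proper subsets, and let $R=\max_{\mathcal X}|x|$. Let $t_*$ be the first $t<T$ at which $x_*\cdot w_t\le-RC'$ for some $x_*\in\mathcal X$. Put $t_*=T$ if there is none.

For $t<t_*$, all products $x\cdot w_t$ lie in $[-RC',1]$, and $w_t-w_0\in\operatorname{span}\mathcal X$. Hence $|w_t-w_0|\le C''$ for a constant $C''$, and $|w_{t_*}-w_0|\le C''+1$.

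Now suppose that $x_*\cdot w_s\le0$ for $t_*\le s<t$. The induction hypothesis for $\mathcal X\setminus\{x_*\}$ gives $|w_t-w_{t_*}|\le C'$, and so $x_*\cdot w_t\le0$. This continues up to $T$. Thus $C_{\mathcal X}=C''+1+C'$ works. $\square$

Let $\mathcal D=\{w:w\cdot x_i\le0\text{ for all }i\}$ be the cone of dead weights, and let $D(w)=\operatorname{dist}(w,\mathcal D)$. Write $\phi_i=\phi(w\cdot x_i)$ and $\chi_i=\mathbf 1\{\phi_i>0\}$. Consider a step

$$w^+=w-\frac\beta M\sum_i\chi_i(\phi_i-\zeta_i)x_i,\qquad 0<\beta R^2\le\tfrac13 .\tag{6}$$

Its last coordinate, denoted by $w^{\rm b}$, gives the identity

$$\bar\phi=\overline{\chi\zeta}-\big((w^+)^{\rm b}-w^{\rm b}\big)/\beta .\tag{7}$$

**Lemma B.2.** *Let $\zeta_*=\max_i|\zeta_i|$. Then:*

1. $D(w)\le\max_i\phi_i\le RD(w)$.
2. $D(w^+)\le(1-\frac\beta{2M})D(w)+\beta R\zeta_*$.
3. $\pi\cdot w^+\ge\pi\cdot w-\beta R\zeta_*$ *for each unit vector $\pi\in\mathcal D$.*
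4. *If $w\notin\mathcal D$ and all $\zeta_i\ge0$, then $w^+\notin\mathcal D$.*

*Proof.* The cones $\mathcal C$ and $\mathcal D$ are polar. Hence $w=w_{\mathcal C}+w_{\mathcal D}$, where the two projections are orthogonal and $|w_{\mathcal C}|=D(w)$. Write $w_{\mathcal C}=\sum_i\lambda_ix_i$ with $\lambda_i\ge0$. The last coordinate shows that $\sum_i\lambda_i\le D(w)$. Therefore $D(w)^2=w\cdot w_{\mathcal C}\le D(w)\max_i\phi_i$. Also $w\cdot x_i\le w_{\mathcal C}\cdot x_i\le RD(w)$. This proves part 1.

Put $y=\overline{\phi x}\in\mathcal C$ and $y'=\overline{\chi\zeta x}$, so that $w^+=w-\beta y+\beta y'$. We have $w\cdot y=\overline{\phi^2}$, $|y|^2\le R^2\overline{\phi^2}$ and $|y'|\le R\zeta_*$. Part 3 follows from $\pi\cdot y\le0$. Part 2 follows from

$$|w-\beta y-w_{\mathcal D}|^2\le D(w)^2-(2\beta-\beta^2R^2)\overline{\phi^2}\le(1-\beta/M)D(w)^2 .$$

In part 4 we have $y'\in\mathcal C$ and $w\cdot y'\ge0$. If $w^+\in\mathcal D$, then $0\ge w^+\cdot y'\ge\beta|y'|(|y'|-|y|)$, so $|y'|\le|y|$. But then $w^+\cdot y\ge(1-2\beta R^2)\overline{\phi^2}>0$, a contradiction. $\square$

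### B.2 PROOFS OF LEMMAS 3.2 AND 3.3

The assumptions give

$$Q\asymp\sigma^2N\ge N^{4/5},\qquad \sigma\sqrt Q\ge cN^{3/10},\qquad m/\sqrt Q\le C\sigma N^{-1/10}.$$

We have $\Gamma(\tau)=e^{-\tau\tilde H}$, where $\tilde H$ commutes with $H$ and $H\preceq\tilde H\preceq(1+\eta)H$. Consequently, on $[0,\tau_1]$,

$$\|H^2\Gamma(\tau)\|\le C\langle\tau\rangle^{-2},\qquad \Big|\frac d{d\tau}H\Gamma(\tau)e\Big|\le\|\tilde H\Gamma(\tau/2)\|\,S(\tau/2)\le\frac{CG(\tau)}{\langle\tau\rangle}.\tag{8}$$

**The good event.** Write $v_j^0=v_j(0)$ and $Q_j=v_j^{0\top}Hv_j^0$. With overwhelming probability, for all $i$, all $j\ne l$ and all $\tau\le\tau_1$,

$$\begin{gathered}|v_j^0|^2\le CQ,\qquad |Q_j/Q-1|\le N^{-1/4},\qquad |v_j^{0\top}H\tilde u_i|\le\ell\sigma Y,\\ |v_j^{0\top}Hv_l^0|+\langle\tau\rangle^2|v_j^{0\top}H^2\Gamma(\tau)v_l^0|\le C\ell Q/\sqrt N,\\ |X_j(\tau)|+\langle\tau\rangle|X_j'(\tau)|\le C\ell\sigma G(\tau).\end{gathered}\tag{9}$$

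For fixed $\tau$, these follow from (8) and from chi-square and Gaussian tail bounds, conditioning on $v_l^0$ in the second line. Given the first line, the ratios of the two sides in the other lines are $N^C$-Lipschitz in $\tau$. A union bound over a net of polynomial size therefore gives uniformity. The rest of this subsection is deterministic on the event (9).

**Reduction to single neurons.** Let $r_i=\widehat\alpha(\omega_i)-u_i$. The GD equations are

$$b^+=b-\eta H\bar r,\qquad v_j^+=v_j-\eta H\overline{\phi_jr},\qquad w_j^+=w_j-\frac\eta M\sum_i\chi_{ji}(v_j^\top Hr_i)x_i .$$

Solving the first equation gives $r_i=y_i+\rho_i$, where

$$\begin{aligned}y_i(t)&=\Gamma(\eta t)e-\tilde u_i,\\ \rho_i(t)&=\sum_lv_l(t)\phi_{li}(t)-\eta\sum_{s<t}\sum_lH\Gamma(\eta(t-1-s))v_l(s)\bar\phi_l(s).\end{aligned}\tag{10}$$

Note that $|Hy_i(t)|\le CG(\eta t)$. Correspondingly, $v_j(t)=v_j^0+\Delta_j'+\Delta_j''$ with

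$$\Delta_j'=-\eta\sum_{s<t}H\overline{\phi_jy}(s),\qquad \Delta_j''=-\eta\sum_{s<t}H\overline{\phi_j\rho}(s).$$

Define

$$k_j(n)=\frac{\eta\,v_j^{0\top}H^2\Gamma(\eta n)v_j^0}{Q_j},\qquad \xi_j(t)=\sum_{s<t}k_j(t-1-s)\bar\phi_j(s)\ge0 .$$

The kernel $k_j$ is nonnegative and nonincreasing, it sums to $1$, and $k_j(n)\le C\eta\langle\eta n\rangle^{-2}$. Put $\mathcal E_{ji}=v_j^\top H\rho_i-Q_j(\phi_{ji}-\xi_j)$. Then neuron $j$ follows (6) with $\beta=\eta Q_j$ and $\zeta_i=\xi_j-f_{ji}$, where

$$Q_jf_{ji}=X_j(\eta t)-v_j^{0\top}H\tilde u_i+(\Delta_j'+\Delta_j'')^\top Hy_i+\mathcal E_{ji}.\tag{11}$$

Let

$$\Phi(t)=\max_{j,i}\phi_{ji}(t),\qquad \Phi^\star(t)=\Phi(t)+\eta\sum_{s<t}\langle\eta(t-1-s)\rangle^{-2}\Phi(s).$$

Suppose that $|v_l(s)-v_l^0|\le\ell^4\sigma$ for all $l$ and all $s<t$. Then $|H\rho_i(s)|\le Cm\sqrt Q\,\Phi^\star(s)$ for $s<t$. With Young's convolution inequality we obtain

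$$|\Delta_j'(t)|\le C\eta\sum_{s<t}G(\eta s)\Phi(s),\qquad |\Delta_j''(t)|\le C\sigma N^{-1/10}Q\,\eta\sum_{s<t}\Phi(s)^2 .\tag{12}$$

Suppose that the bound on $v_l$ also holds at $s=t$. Every term of $\mathcal E_{ji}$ contains either a product of $v_j^0$ and $v_l^0$ with $l\neq j$, or a displacement $v_l-v_l^0$. By (8) and (9),

$$|\mathcal E_{ji}(t)|\le Cm\ell^4QN^{-1/2}\Phi^\star(t)\le C\ell^4N^{-3/10}Q\,\Phi^\star(t).\tag{13}$$

Both inductions below verify the bound on $v_l$ at each step, using (12).

**Proof of Lemma 3.2.** *The transient $t\le t_\circ$.* Put $D_t=\max_jD(w_j(t))$ and $F_0=1+\sigma S_0\le C\sqrt Q$. Assume inductively that $D_s\le2\ell$ for $s\le t$. Since $\eta t_\circ\le C\ell/Q$, Lemma B.2(1) and (12) give

$$\eta\sum_{s<t}\Phi\le\frac{C\ell^2}Q,\qquad \eta\sum_{s<t}\Phi^2\le\frac{C\ell^3}Q,\qquad |\Delta_j'|+|\Delta_j''|\le C\ell^3N^{-1/10}\sigma .\tag{14}$$

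By (9), (11) and (13),

$$\xi_j+|f_{ji}|\le C\ell^2F_0/Q+C\ell^4N^{-3/10}D_t .$$

Lemma B.2(2) now yields $D_{t+1}\le(1-\frac{\eta Q}{4M})D_t+C\eta\ell^2F_0$. Hence

$$D_t\le\ell e^{-\eta Qt/(4M)}+C\ell^2F_0/Q,$$

which closes the induction. At step $t_\circ$, the quantities $D_{t_\circ}$, $\xi_j$ and $|f_{ji}|$ are all $O(\ell^2F_0/Q)$.

Let $\pi$ be the normalized projection of $w_j(0)$ onto $\mathcal D$. Then $\pi\cdot w_j(0)=\operatorname{dist}(w_j(0),\mathcal C)$. During the transient, $\zeta_*\le C\ell^5N^{-3/10}$. Thus (2) and Lemma B.2(3) give

$$|w_j(t_\circ)|\ge N^{-1/4}-C\ell^6N^{-3/10}.\tag{15}$$

*The envelope.* For constants $B,\Lambda\ge1$ to be chosen, set

$$F(\tau)=\sigma G(\tau/B)+\langle\tau/B\rangle^{-2},\qquad E_t=\prod_{s<t}\Big(1+\frac{\Lambda\eta\,G(\eta s)F(\eta s)}{\sigma Q}\Big),\qquad \Psi_t=\frac{\ell^3E_tF(\eta t)}Q .$$

Assumption 3 gives $GF/(\sigma Q)\le CB^2\langle\tau\rangle^{-2}$. So $E_t$ is bounded by a constant that depends on $B$ and $\Lambda$. In particular, $\Psi_t\le C\ell^3N^{-2/5}$. Since $\gamma<2$, we also have

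$$\Psi_s\le\Big(\frac{B+\eta t}{B+\eta s}\Big)^2\Psi_t\qquad(s\le t).\tag{16}$$

We prove by induction that, for $t_\circ\le t\le\tau_1/\eta$,

$$D_t\le8MR\,\Psi_t,\qquad |f_{ji}(t)|\le\frac{\Psi_t}{4M},\qquad \xi_j(t)\le\Psi_t .\tag{17}$$

The transient gives the case $t=t_\circ$. Assume (17) for all steps from $t_\circ$ to $t-1$. Below, $C_1$ denotes constants that do not depend on $B$ or $\Lambda$.

*Step 1: activations.* Lemma B.2(2) with $\zeta_*\le2\Psi_{t-1}$ gives

$$D(w_j(t))\le8MR\Big(1-\frac{\eta Q_j}{4M}\Big)\Psi_{t-1}.$$

Since $\Psi_{t-1}\le(1+\eta)^2\Psi_t$ and $Q_j\to\infty$, the first bound in (17) follows. Hence $\Phi(s)\le C_1\Psi_s$ for $t_\circ\le s\le t$.

*Step 2: output weights.* By construction, $\eta G(\eta s)\Psi_s=\ell^3\sigma(E_{s+1}-E_s)/\Lambda$. Also $\eta\sum_s\Psi_s^2\le C\ell^6/Q$. Combining these facts with (12) and (14), we get

$$|\Delta_j'|+\eta\sum_{s<t}G(\eta s)\Phi(s)\le\Big(\frac{C_1}\Lambda+o(1)\Big)\ell^3\sigma E_t,\qquad |\Delta_j''|\le C\ell^6N^{-1/10}\sigma .\tag{18}$$

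*Step 3: the forcing.* Call $s\in[t_\circ,t)$ *recent* if $\eta(t-s)\le(B+\eta t)/(8M)$. For recent $s$, (16) gives $\Psi_s\le\Psi_t/(1-\frac1{4M})$. The steps that are not recent satisfy, by (14) and (16),

$$\eta\sum_{s\text{ not recent}}\frac{\Phi(s)}{\langle\eta(t-1-s)\rangle^{2}}\le\frac{C\ell^2}{Q\langle\eta t\rangle^2}+C_1\Psi_t\,\eta\sum_{s\ge0}\frac1{(B+\eta s)^2}\le\Big(\frac{C_1}B+o(1)\Big)\Psi_t .\tag{19}$$

Thus $\Phi^\star(t)\le C\Psi_t$. Insert (9), (13) and (18) into (11), and use $\sigma G\le F$. This gives $|f_{ji}|\le(C_1/\Lambda+o(1))\Psi_t$. The second bound in (17) follows if $\Lambda$ is large.

*Step 4: the feedback through the output bias.* Lemma B.1 gives $|w_j(s)-w_j(t_\circ)|\le C\ell^3N^{-2/5}$ for $t_\circ\le s\le t$. With (15), this shows $|w_j(s)|\ge N^{-1/4}/2$.

If the neuron were active on all samples, the spanning assumption would give $|w_j(s)|\le C\Phi(s)\le C\ell^3N^{-2/5}$. Hence at least one sample is inactive. For recent $s$, it follows that

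$$\overline{\chi\zeta}(s)\le\Big(1-\frac1M\Big)\Big(1+\frac1{4M}\Big)\Psi_s\le\Big(1-\frac1{2M}\Big)\Psi_t .$$

Substitute (7) for the recent terms in the definition of $\xi_j(t)$. The kernel is monotone, so summation by parts and Lemma B.1 give

$$\frac1{\eta Q_j}\Big|\sum_{s\text{ recent}}k_j(t-1-s)\big(w_j^{\rm b}(s+1)-w_j^{\rm b}(s)\big)\Big|\le\frac{k_j(0)}{\eta Q_j}\max_{s\text{ recent}}|w_j(t)-w_j(s)|\le\frac{C\Psi_t}Q .$$

Together with (19), this yields

$$\xi_j(t)\le\Big(1-\frac1{2M}+\frac{C_1}B+o(1)\Big)\Psi_t .$$

The third bound in (17) follows if $B$ is large. Finally, (17) and (18) imply the lemma. $\square$

We record a sharper form of (11). For $s\le t$ and all $i,i'$,

$$Hy_{i'}(s)\cdot Hy_i(t)=S\big(\eta(s+t)/2\big)^2+O\big(YG(\eta s)\big).$$

Thus (13) and (18) give, for $t_\circ\le t\le\tau_1/\eta$,

$$Q_jf_{ji}(t)=X_j(\eta t)-P_j(t)+O\big(\ell^3\sigma Y+N^{-1/11}F(\eta t)\big),\tag{20}$$

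where $P_j(t)=\eta\sum_{s<t}S(\eta(s+t)/2)^2\,\bar\phi_j(s)\ge0$.

**Proof of Lemma 3.3.** Let $\tau$ be as in the statement, and write $G=G(\tau)$ and $\Theta=\sigma G/Q$. Assumption 3 gives $Y\le N^{-c}G$ and $\sigma G\tau^2\ge N^c$, where $c>0$ depends on $\varepsilon$. In particular, $F\asymp\sigma G$ and $\Psi_s\le C\ell^3\Theta$ at times in $[\tau/2,2\tau]$.

By (14) and (17),

$$J:=\eta\sum_{\eta s\le2\tau}\Phi(s)\le\frac{C\ell^3}Q\Big(1+\sigma\int_0^{2\tau}G(\tau')\,d\tau'\Big).$$

The integral is at most $C\ell\sqrt Q$. It is also at most $C\ell G\tau^{\max(1,\gamma)}$. These two bounds give, respectively,

$$G^2J\le C\ell^4\sigma G/\tau,\qquad J/\tau^2\le N^{-c}\Theta .\tag{21}$$

Let $\mathcal T$ be the set of steps with $\tau\le\eta t\le(1+\ell^{-3})\tau$. Then $\eta|\mathcal T|\asymp\tau/\ell^3$. The derivative bound in (9) gives $X_j(\eta t)\ge c\sigma G/\ell$ on $\mathcal T$. Also $P_j\le CG^2J$ there. By (20) and (21),

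$$f_{ji}(t)\ge c\Theta/\ell\qquad\text{for all } i\text{ and all }t\in\mathcal T .$$

Suppose that the neuron is alive throughout $\mathcal T$. Then $\overline{\chi\zeta}\le\xi_j-c\Theta/(M\ell)$ on $\mathcal T$. Sum (7) over $\mathcal T$ and bound the displacement by Lemma B.1:

$$\frac{c|\mathcal T|\Theta}\ell\le\sum_{t\in\mathcal T}\big(\xi_j(t)-\bar\phi_j(t)\big)+\frac{C\ell^3\Theta}{\eta Q}.$$

Expand $\xi_j(t)$ as a sum over $s$ and split it into three parts.

- The steps $s\in\mathcal T$ contribute at most $\sum_{\mathcal T}\bar\phi_j$, because $k_j$ sums to $1$.
- The steps with $\tau/2\le\eta s<\tau$ contribute at most $C\ell^4\Theta/\eta$, because $\sum_{n'\ge n}k_j(n')\le C/\langle\eta n\rangle$.
- The steps with $\eta s<\tau/2$ contribute at most $C|\mathcal T|J/\tau^2$.

Dividing by $|\mathcal T|\Theta$ and using (21), we obtain $c/\ell\le C\ell^7/\tau+CN^{-c}$. This is false, since $\tau\ge N^\varepsilon$. The neuron is therefore dead at some step of $\mathcal T$. $\square$

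### B.3 PROOF OF THEOREM 3.4

We use the following special case of a published result.

**Lemma B.3** (Dembo & Mukherjee, 2015, Theorem 1.6 with Remark 1.7 and Lemma 1.1). *Let $Z_N$ be continuous centered Gaussian processes of unit variance on $[0,U_N]$, where $U_N\to\infty$. Suppose that their correlations lie in $[0,Ce^{-\gamma|u-u'|}]$. Suppose also that, for each fixed $L$ and each sequence $u_N\in[0,U_N-L]$, the process $Z_N(u_N+\cdot)$ converges in law to $Z^\gamma$ in $C[0,L]$. Then $U_N^{-1}\log\mathbb P(\sup Z_N<0)\to-\vartheta(\gamma)$.*

For $\tau\le\tau_1$, put

$$u=\log\langle\tau\rangle,\qquad n(u)=\frac{H\Gamma(\tau)e}{S(\tau)},\qquad Z(u)=\frac{v_j^0\cdot n(u)}\sigma=\frac{X_j(\tau)}{\sigma S(\tau)}.$$

By Assumption 3 and (8),

$$\mathbb E\,Z(u)Z(u')=\frac{S((\tau+\tau')/2)^2}{S(\tau)S(\tau')}\asymp e^{-\gamma|u-u'|},\qquad |n'(u)|\le C.\tag{22}$$

*Change of level.* Let $y$ be the sum of the vectors $n(k)$ over the integers $k\in[0,\log\langle\tau_1\rangle]$. By (22), $|y|^2\le C\ell$ and $y\cdot n(u)\ge c$ for all $u$. Translating $v_j^0/\sigma$ by $2y/(c\ell)$ therefore raises $Z$ by at least $2/\ell$ everywhere.

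This translation has length $O(\ell^{-1/2})$. With overwhelming probability, the component of $v_j^0/\sigma$ along $y$ has size at most $\ell$. On that event, the translation or its inverse changes the Gaussian density by a factor $e^{O(\sqrt\ell)}$. Hence, on any interval, the probabilities of $\{\sup Z<\lambda\}$ for $\lambda\in\{-1/\ell,0,1/\ell\}$ agree up to factors $N^{o(1)}$ and superpolynomially small additive errors.

*Survival probability.* Let $\mathcal U$ be the interval of $u$ that corresponds to $[N^\varepsilon\tau_0,N^{-\varepsilon}\tau_1]$. Its length is $\log(\tau_1/\tau_0)-2\varepsilon\ell+O(1)$. By Lemma 3.3 and the change of level, it suffices to bound $\mathbb P(\sup_{\mathcal U}Z<0)$.

Choose $k=\lfloor|\mathcal U|/L\rfloor$ points in $\mathcal U$ with spacing $L$. If $L$ is a large constant, (22) shows that their covariance matrix has spectrum in $[0.9,1.1]$. Their joint density is then at most $(11/9)^{k/2}$ times that of $\mathcal N(0,1.1I)$. The probability that all $k$ values are negative is therefore at most $(11/9)^{k/2}2^{-k}\le(2/3)^k$. For small $\varepsilon$, this gives a constant $\vartheta_0>0$.

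If the power law is regular, the correlation in (22) is $(1+o(1))\operatorname{sech}((u-u')/2)^{2\gamma}$ uniformly on $\mathcal U$. The bound on $n'$ gives tightness on intervals of fixed length. Lemma B.3 yields

$$\mathbb P\Big(\sup_{\mathcal U}Z<0\Big)=e^{-(\vartheta(\gamma)+o(1))|\mathcal U|}.$$

Letting $\varepsilon\to0$ gives $\vartheta_0=\vartheta(\gamma)-o(1)$.

*The limit.* Take a union bound over the neurons. Once all are dead, the network equals $b$ on the convex hull of the inputs. From then on $b^+-\bar u=(I-\eta H)(b-\bar u)$, so $b\to\bar u$. $\square$

### B.4 PROOFS OF THEOREMS 3.5 AND 3.6

**Proof of Theorem 3.5(a).** Let $h=1/(N+1)$. The vectors $\sqrt{2h}\,(\sin k\pi nh)_{n=1}^N$ form an orthonormal eigenbasis of $A$, with eigenvalues $(1+o(1))\sin^2(k\pi h/2)$. Hence Assumption 1 holds.

After normalization, the load of the constant forcing is $(\frac14+o(1))h^2\mathbf 1$. The $k$-th coefficient of $\mathbf 1$ is $\sqrt{2h}\cot(k\pi h/2)$ for odd $k$, and zero for even $k$. The load of $\sin k\pi x$ is a multiple of the $k$-th eigenvector, with norm $O(h^{3/2})$.

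It follows that $Y=O(h^{7/2})$. The first $p$ coefficients of $He=-A\bar g$ are also $O(h^{7/2})$. The remaining odd coefficients have size $(c+o(1))h^{5/2}\sin(k\pi h)$, and the remaining even ones vanish. Comparison with $\int x^2e^{-c\tau x^4}dx$ gives

$$S(\tau)\asymp N^{-2}\langle\tau\rangle^{-3/8}\qquad(0\le\tau\le N^{11/3}).$$

For $N^{4/3}\le\tau\le N^{11/3}$, the rescaled sum is a Riemann sum with spacing $2h\tau^{1/4}\to0$. Dominated convergence shows that the power law is regular.

Take $\gamma=3/8$, $S_0=N^{-2}$, $\tau_0=N^{4/3}$ and $\tau_1=N^{11/3}$. Then

$$G(\tau_1)\asymp N^{-27/8}\gg Y,\qquad \sigma S_0\tau_0^{13/8}\ge N^{1/15},\qquad \langle\tau\rangle G(\tau)\le CN^{7/24}\le\sqrt Q .$$

So Assumption 3 holds. By (1),

$$\tfrac73\,\vartheta(3/8)\ge\tfrac74\,\vartheta(1/2)>\frac7{16\sqrt3}>\frac14 .$$

Apply Theorem 3.4 and add the probability $O(mN^{-1/4})$ that (2) fails. $\square$

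**Proof of Theorem 3.5(b).** Condition (5) gives Assumption 1 and $\kappa(A)\asymp N^{2/d}$. Take $S_0=\sigma\sqrt N$, $\tau_0=1$ and $\tau_1=c_1(\sigma\kappa(A))^{1/\gamma}$, where $c_1$ is a small constant. Comparison with an integral gives

$$\mathbb E|H\Gamma(\tau)b(0)|^2=\sigma^2\sum_ka_k^4(1-\eta a_k^2)^{2\tau/\eta}\asymp G(\tau)^2\qquad(\tau\le\tau_1).$$

The random variable $|H\Gamma(\tau)b(0)|^2$ is a weighted chi-square sum. Its mean exceeds its largest weight by a factor of at least $cN\tau_1^{-d/4}\ge c\sqrt N$. By concentration and a net, it equals $1+o(1)$ times its mean, uniformly in $\tau$, with overwhelming probability.

Moreover, $|H\Gamma(\tau)\bar u|+Y\le C\sqrt N/\kappa(A)\le Cc_1^\gamma G(\tau_1)$. Thus $S\asymp G$ if $c_1$ is small. The other conditions of Assumption 3 follow from $\gamma>1$ and $\sigma^2\sqrt N\ge1$.

Under Weyl's law, dominated convergence gives exact asymptotics for the mean on $[N^\varepsilon,N^{-\varepsilon}\tau_1]$. The contribution of $\bar u$ is negligible there, so the power law is regular. Apply Theorem 3.4 conditionally on $b(0)$. $\square$

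**Proof of Theorem 3.6.** Condition on $b(0)$ as above. Assumption 3 remains true when $\tau_1$ is lowered to $\tau$. The upper bound therefore follows from Theorem 3.4.

For the lower bound, consider the event

$$Z(u)<-1/\ell\ \text{ for }0\le u\le\log\langle\tau\rangle,\qquad v_j^{0\top}Hv_l^0\le0\ \text{ for all }l\ne j.\tag{23}$$

Fix a small $\varepsilon'>0$. By (22), $Z$ stays negative on any interval of sufficiently small constant length with probability at least $1/4$. Cover $[0,\varepsilon'\ell]$ by such intervals, and apply Lemma B.3 to the rest. The correlations are nonnegative, so Slepian's inequality bounds the joint probability below by the product.

Letting $\varepsilon'\to0$ and changing the level, we see that the first condition in (23) has probability at least $\tau^{-\vartheta(\gamma)-o(1)}$. Given $v_j^0$, the second has probability $2^{1-m}$.

It remains to show that the neuron survives on the intersection of (9) and (23). Since $\xi_j\ge0$, Lemma B.2(4) reduces this to showing $f_{ji}(t)\le0$ for $\eta t\le\tau$. In the present setting $F\asymp\sigma G$ and $Y\le N^{-c}G(\eta t)$.

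For $t\ge t_\circ$, the claim follows from (20), because $P_j\ge0$. For $t<t_\circ$, we have $X_j(\eta t)\le-c\sigma\sqrt Q/\ell$. Since $m$ is fixed, (9), (11) and (14) give

$$Q_jf_{ji}=X_j(\eta t)+\sum_{l\ne j}v_j^{0\top}Hv_l^0\,\phi_{li}+O\big(N^{-c}\sigma\sqrt Q\big)<0 .\qquad\square$$

### B.5 PROOF OF THEOREM 4.1

The inputs $x_\pm=(\pm1,1)$ are orthogonal. Almost surely, each neuron $j$ is initially active on exactly one sample $i(j)$. Its preactivation on the other sample never changes. Write $\phi_j=\phi_{j,i(j)}$ and $\boldsymbol\phi=(\phi_j)_{j}$. For a living neuron,

$$\phi_j^+=\max\big(0,\phi_j-\eta v_j^\top r_{i(j)}\big),\qquad v_j^+=v_j-\tfrac\eta2\phi_jr_{i(j)},\qquad b^+=b-\tfrac\eta2(r_++r_-).$$

The loss is $\mathcal L=\frac14(|r_+|^2+|r_-|^2)$. Put $\tilde u=(u_+-u_-)/2$. The best constant predictor has loss $\mathcal L_c=|\tilde u|^2/2\asymp N$.

By symmetry, assume $\bar u\cdot\tilde u\ge0$. A neuron has $i(j)=+$, $v_j^0\cdot\tilde u>0$ and $v_j^0\cdot\bar u\ge0$ with probability at least $1/8$. So such a neuron $j$ exists with probability at least $1-(7/8)^m$. After discarding an event of arbitrarily small probability, we may also assume

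$$v_j^0\cdot\tilde u\ge c\sqrt N,\qquad \phi_j(0)\ge c,\qquad |\boldsymbol\phi(0)|\le C,\qquad |v_l^0\cdot u_\pm|+|v_l^0\cdot v_{l'}^0-Q\delta_{ll'}|\le C\sqrt N .$$

Here $Q=2N/m$. Constants may depend on $m$ and on the discarded probability. In particular, $\mathcal L_0\le CN$.

*Step 1: if the loss does not tend to zero, it never falls below $\mathcal L_c$.* Let $V=(v_1,\dots,v_m)$, and let $d_t$ be the length of the step in the variables $(\boldsymbol\phi,V,b)$.

Suppose that $\mathcal L_t\le\mathcal L_0$ and $|\boldsymbol\phi|,\|V\|_F\le C_2\sqrt N$. Then $d_t=o(1)$, and the Hessian in these variables is $O(N)$ along the step. Since $\eta N\to0$, Taylor's theorem gives the first inequality below. The updates of $V$ and $b$ give the second, with an absolute constant $c$:

$$\mathcal L_t-\mathcal L_{t+1}\ge\frac{d_t^2}{4\eta},\qquad d_t^2\ge c\eta^2\min(1,|\boldsymbol\phi|^2)\,\mathcal L_t .\tag{24}$$

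When $|\boldsymbol\phi|\ge1$, these imply $d_t\le C(\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}})$. Hence $|\boldsymbol\phi|\le|\boldsymbol\phi(0)|+2+C\sqrt{\mathcal L_0}$.

By convexity of $z\mapsto\max(z,0)^2$, the quantity $\|V\|_F^2-|\boldsymbol\phi|^2/2$ increases by at most $d_t^2$ in a step. Also $\sum_td_t^2\le4\eta\mathcal L_0=o(1)$. For large $C_2$, the assumed bounds and (24) therefore hold for all $t$, by induction.

If $\mathcal L_t\not\to0$, then (24) forces $\boldsymbol\phi\to0$. As $V$ is bounded and the loss decreases, it follows that $\mathcal L_t\ge\mathcal L_c$ for all $t$.

*Step 2: upper bounds.* Let $\mathcal I_l(t)=\eta\sum_{s<t}\phi_l(s)$ and $\mathcal I=\sum_l\mathcal I_l$. Since $|r_\pm|\le C\sqrt N$, we have $|v_l-v_l^0|\le C\sqrt N\,\mathcal I_l$. Let $T$ be the first step with $\mathcal I\ge\varepsilon$, for a small constant $\varepsilon$.

Use (10) with $H=I$ and $y_\pm=-(1-\eta)^t\bar u\mp\tilde u$. For $t<T$ it gives

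$$\phi_l^+=(1-\eta Q)\phi_l+O\big(\eta(\sqrt N+N\mathcal I)(1+|\boldsymbol\phi|)\big).$$

Iterating and applying Gronwall's inequality, we get

$$|\boldsymbol\phi(t)|\le Ce^{-\eta Qt/2}+C(N^{-1/2}+\mathcal I(t)),\qquad \mathcal I(t)\le CN^{-1/2}e^{C\eta t}\qquad(t\le T).\tag{25}$$

Let $t_1=\lceil2\log(1/\varepsilon)/(\eta Q)\rceil$. For $t\le t_1$ we have $\boldsymbol\phi(t)=(1-\eta Q)^t\boldsymbol\phi(0)+o(1)$. Thus neuron $j$ is alive at $t_1$, and $\mathcal I(t_1)=O(1/N)$. For $t_1\le t<T$, we have $|\boldsymbol\phi|\le C\varepsilon$ and $|\rho_\pm|\le C\varepsilon\sqrt N$.

*Step 3: neuron $j$ survives and grows.* Let $t_1\le t<T$ and put $K(t)=\sqrt N+N\mathcal I_j(t)$. For $t_1\le s<t$,

$$r_+(s)\cdot y_+(t)\ge|\tilde u|^2-C\varepsilon N\ge cN .$$

The steps before $t_1$ change $v_j\cdot y_+(t)$ by $O(1)$. The update of $v_j$ therefore gives $v_j(t)\cdot y_+(t)\le-cK(t)$.

Next let $\mu=\max_{l\ne j,\,s\le t}|v_j^0\cdot v_l(s)|$. By (10),

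$$|v_j^0\cdot r_\pm(s)|\le C\big(K(t)+N\phi_j(s)+\mu\big)\qquad(s\le t).$$

Sum the updates of $v_l$, using $\phi_l\le C$ and $\mathcal I_l\le\varepsilon$. This gives $\mu\le CK(t)+C\varepsilon\mu$. Hence $|v_j(t)\cdot v_l(s)|\le CK(t)$ for $l\ne j$ and $s\le t$. Since $v_j(t)\cdot v_j(s)\ge0$, (10) now gives $v_j\cdot\rho_+\le2Q\phi_j+C\varepsilon K(t)$. For small $\varepsilon$, we conclude that

$$\phi_j(t+1)\ge(1-2\eta Q)\phi_j(t)+c\eta K(t)>0 .$$

So neuron $j$ stays alive until step $T$. Summing this inequality gives $K(t)\ge c\eta\sum_{t_1\le s<t}K(s)$. Since $\sqrt N\le K\le CN$ before step $T$, this exponential growth forces $\eta T\le C\ell$.

*Step 4: conclusion.* Let $t_2=\lfloor c_1\ell/\eta\rfloor$, with $c_1$ small. By (25), $t_2<T$ and $\mathcal I(t_2)+|\boldsymbol\phi(t_2)|\le CN^{-1/4}$. Hence $\mathcal L_{t_2}\le\mathcal L_c+CN^{1-c_2}$ for some $c_2>0$.

Suppose that $\mathcal L_t\ge\mathcal L_c$ for all $t$. Then (24) gives $\eta\sum_{t_2\le t<T}|\boldsymbol\phi|^2\le CN^{-c_2}$. By the Cauchy–Schwarz inequality,

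$$\mathcal I(T)\le CN^{-1/4}+C\sqrt{\ell N^{-c_2}}<\varepsilon .$$

This contradicts the definition of $T$. By Step 1, $\mathcal L_t\to0$. $\square$

### B.6 PROOF OF THEOREM 5.1

Let $\mathcal W$ be the vector of all hidden weights, and let $\varphi_i$ be the output of the last hidden layer at $\omega_i$. Since $\phi'(z)z=\phi(z)$, the backpropagated Jacobian $J_i=\partial\varphi_i/\partial\mathcal W$ satisfies $J_i\mathcal W=L\varphi_i$. Moreover, $\|J_i\|\le C$ when $|\mathcal W|\le\varrho+1$.

Here $Q=\sigma^2\operatorname{tr}H\asymp N$. With probability at least $1-\varepsilon$, every $V$ with $\|V-V(0)\|\le1$ satisfies

$$\|V\|\le C\sqrt N,\qquad \|V^\top HV-QI\|\le C\sqrt N,\qquad |V^\top Hu_i|\le CY_0,\qquad |V^\top u_i|\le C|u_i| .\tag{26}$$

Assume that $\|V-V(0)\|\le1$ and $|\mathcal W|\le\varrho+1$ at all steps before $t$. The hidden update is $\mathcal W^+=\mathcal W-\eta\,\overline{J^\top V^\top H(V\varphi-u)}$. By (26), if $\eta Q$ is small,

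$$\begin{aligned}|\mathcal W^+|^2-|\mathcal W|^2&\le-L\eta Q\,\overline{|\varphi|^2}+C\eta Y_0\overline{|\varphi|}+C\eta^2\big(Q^2\overline{|\varphi|^2}+Y_0^2\big)\\&\le-\frac{\eta Q}2\,\overline{|\varphi|^2}+\frac{C\eta Y_0^2}Q .\end{aligned}$$

Suppose that $\eta tY_0^2\le cN$, with $c$ small. Summing gives $|\mathcal W(t)|\le\varrho+1$ and $\eta Q\sum_{s<t}\overline{|\varphi|^2}\le2\varrho^2+1$. Consequently,

$$\|V(t)-V(0)\|\le\eta\sum_{s<t}\Big(C\sqrt N\,\overline{|\varphi|^2}+Y_0\overline{|\varphi|}\Big)\le\frac C{\sqrt N}+C\sqrt{\frac{\eta tY_0^2}N}\le1 .$$

By induction, (26) holds throughout the stated range of steps.

Finally, (26) gives $|V\varphi_i|^2\ge Q|\varphi_i|^2/2$ and $|u_i\cdot V\varphi_i|\le C|u_i||\varphi_i|$. So either $V\varphi_i=0$, or its angle with $u_i$ has squared cosine at most $C/N$. In both cases $|V\varphi_i-u_i|^2\ge(1-C/N)|u_i|^2$. $\square$
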